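# A Sharp Threshold for Learning the Dynamics of Tensor State Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a tensor state space model, a dynamic multilayer network is driven by a latent $m\times m\times K$ core that follows a tensor autoregression. Existing theory does not say how many snapshots are needed before the transition matrices can be estimated at all. This paper finds the exact threshold as $m\to\infty$. For uniformly random orthogonal intra-layer transitions, it is governed by $\Lambda=(T-2+T^{-2})\sum_k\rho_k^2$, where $T$ is the number of snapshots and the $\rho_k$ are the lag-one canonical correlations of the layers. If $\Lambda\le1$ and $T$ exceeds an absolute constant, no estimator asymptotically improves on zero. If $\Lambda>1$, a polynomial-time estimator has limiting relative squared error at most $1-(1-1/\Lambda)^2$, even though $T$ stays fixed. For series much longer than $\log^3m$, we obtain the exact minimax threshold without assuming orthogonality. The results also apply to matrix autoregression and bilinear regression.

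**Index Terms**—Dynamic multilayer network, Tensor autoregression, State space model, Phase transition, Minimax estimation, Free probability.

## 1 Introduction

A dynamic multilayer network records several kinds of ties among the same nodes over time. A main reason to model such data is to learn how present interactions shape later ones, within a layer and across layers.

Lan, Guo and Zhang [1] proposed the Tensor State Space Model for Dynamic Multilayer Networks (TSSDMN) for this purpose. It combines fixed node factors, an unrestricted static bias, and a latent core that evolves under three transition matrices. Their error bounds concern the core trajectory with the transitions held fixed. The transitions themselves are fitted inside a variational EM algorithm, without an error guarantee, from series of 30 to 95 snapshots. This leaves a basic question: *how long must the series be before it reveals the transitions?*

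The question is delicate for a short series with many factors. The two intra-layer transitions have $2m^2$ entries and the cores have $TKm^2$, so the numbers of unknowns and observations are proportional. Both unknown matrices may have full rank, and they multiply each other. Every interior snapshot is both a response and a regressor.

This paper shows that there is an exact phase transition. Let $\Lambda$ be the index in the abstract. For orthogonal intra-layer transitions, estimation is impossible when $\Lambda\le1$ and $T$ exceeds an absolute constant (Theorem 1). It is possible in polynomial time when $\Lambda>1$, for every fixed $T\ge3$ (Theorem 2). For long series, orthogonality is unnecessary and the cross-layer transition may also be unknown (Theorem 3). The minimax threshold for the full transition operator $A$ is then $T\|A\|_F^2=m^2$ (Corollary 1).

The estimator multiplies about $\log m$ observed matrices along two parallel paths, and its risk is computed by gluing polygons into surfaces. The lower bound compares the likelihood gained by a competing transition with its large deviation cost on the orthogonal group. These cancel to second order at $\Lambda=1$, and a conditioning argument settles the comparison at fourth order.

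Section 2 reviews earlier work. Section 3 states the model and the theorems, Section 4 constructs the estimators, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Matrix and Tensor Autoregression

Hoff [2] introduced multilinear regression for longitudinal relational data. Chen, Xiao and Yang [3] developed matrix autoregression in fixed dimension. Li and Xiao [4] treat tensors and give convergence rates in growing dimension, which is the closest earlier work. Their initial estimator fits an unrestricted vector autoregression, so it needs at least as many snapshots as a tensor has entries. Structured regularization is studied in [5].

The rearrangement of a Kronecker product into a rank-one matrix [6] underlies these initial estimators, as well as the covariance estimators in [7], [8]. To our knowledge, none of this literature identifies an exact threshold for estimating the transitions.

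### 2.2 Sharp Thresholds and Hidden Rotations

The prototype for our result is the transition for low-rank spikes [9]. Path statistics of logarithmic length attain such thresholds in block models [10]–[12]. Counting diagrams after backtracking is removed is a technique of random matrix theory [13]. Our lower bound builds on the second moment method for reconstruction [14] and on the noise conditioning of Perry, Wein and Bandeira [15]. Theorem 3 uses the spiked matrix theorem of Bandeira, Cipolloni, Schröder and van Handel [16].

For two snapshots, our second moment is a real analogue of the matrix integral behind the Hagedorn transition in free gauge theory [17], [18]. A longer series produces additional noncommuting words, and controlling them is the main work in the lower bound. Hidden rotations also appear in random tensor isomorphism [19] and Procrustes matching [20], under different observation models.

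## 3 Methodology

### 3.1 Model Definition

There are $n$ nodes, $K$ layers and $T\ge3$ snapshots. As in [1], the edges $X_{t,ijk}$ are conditionally independent Bernoulli variables with log-odds
$$\boldsymbol\Gamma_t=\mathcal Z_t\times_1C_1\times_2C_1\times_3C_2+\mathcal B .$$
The $m\times m$ slices of the core satisfy
$$Z_{t,k}=\sum_{k'=1}^KA_3(k,k')\,A_1Z_{t-1,k'}A_2^\top+E_{t,k},$$
where the innovations have independent $N(0,\sigma^2)$ entries. We fix the scale of the factors by $\|A_1\|_F^2=\|A_2\|_F^2=m$, vectorize matrices by rows, and write
$$d=m^2,\qquad O=A_1\otimes A_2,\qquad A=A_3\otimes O .$$
The operator norm is $\|\cdot\|$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and all limits are taken as $m\to\infty$.

**Assumption 1 (Stationarity).** The matrix $A$ is nonzero with spectral radius below one, and the core process is stationary.

**Assumption 2 (Design).** The number $K$, the variance $\sigma^2$ and the invertible matrix $C_2$ are fixed and known. The matrix $C_1$ is known, its rows have bounded norm, and $\sigma_{\min}^2(C_1)\ge cn/m$. Moreover $n\ge(mT)^4$. The static bias is unknown and arbitrary, subject to $\max|b_{ijk}|\le(\log n)^{2/3}$.

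Balanced community memberships satisfy the conditions on $C_1$. We use the loss
$$\mathcal L(\hat A)=\|\hat A-A\|_F^2/\|A\|_F^2,$$
under which the estimator zero has loss one.

**Definition 1 (Signal index).** Let $\Omega=\sum_{h\ge0}A_3^h(A_3^h)^\top$ and $D=\Omega^{-1/2}A_3\Omega^{1/2}$. The signal index is
$$\Lambda=\left(T-2+T^{-2}\right)\|D\|_F^2 .$$

The singular values $\rho_k$ of $D$ are the lag-one canonical correlations of the $K$-dimensional autoregression with transition $A_3$. Since $DD^\top=I-\Omega^{-1}$, we have $\|D\|<1$ and $\|D\|_F^2=K-\operatorname{tr}\Omega^{-1}$.

### 3.2 Threshold Property

We first give the lower bound, which places no restriction on computation.

**Theorem 1 (Lower Bound).** There are absolute constants $T_0,C_0$ with the following property. Suppose Assumptions 1 and 2 hold, $T\ge T_0$, and $A_1,A_2$ are independent Haar orthogonal matrices. Then, even if $A_3$ is known,
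$$\inf_{\hat A}\sup_{\mathcal B}\mathbb E\,\mathcal L(\hat A)\ge1-C_0(\Lambda-1)_+-o(1).$$
Here $T$ and $A_3$ may be fixed or may depend on $m$.

*Proof.* See Appendix A.4.

**Theorem 2 (Attainability).** Suppose Assumptions 1 and 2 hold, $T\ge3$ and $A_3$ are fixed and known, and $\Lambda>1$. A polynomial-time estimator satisfies
$$\mathbb E\,\mathcal L(\hat A)\le1-(1-1/\Lambda)^2+o(1),$$
uniformly over $\mathcal B$ and over orthogonal $A_1,A_2$ with $|\operatorname{tr}A_i^g|\le\sqrt m$ for $1\le g\le2T$. The bound also holds for Haar $A_1,A_2$.

*Proof.* See Appendix A.4.

For every fixed $T\ge T_0$, the threshold is therefore exactly $\Lambda=1$, and the risk leaves one continuously. The cross-layer dynamics enter only through $\sum_k\rho_k^2$. Layers that are individually too weak can thus reveal the dynamics together.

The next theorem shows that, for long series, no transitions of bounded norm have a higher threshold than the orthogonal ones.

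**Theorem 3 (General Transitions).** Suppose Assumptions 1 and 2 hold, $T/\log^3m\to\infty$, and $T\|A_3\|_F^2\to\lambda\in(1,\infty)$. There is a polynomial-time estimator, using no knowledge of $A_1,A_2,A_3$ or $\lambda$, such that
$$\mathcal L(\hat A)\to1-(1-1/\lambda)^2$$
in probability for every sequence of parameters with $\|A_1\|,\|A_2\|$ bounded.

*Proof.* See Appendix A.5.

**Corollary 1 (Minimax Threshold).** Fix $\kappa\ge1$ and $\lambda>0$, and let $T/\log^3m\to\infty$. Under Assumptions 1 and 2, consider all transitions with $\|A_1\|,\|A_2\|\le\kappa$ and $T\|A\|_F^2=\lambda m^2$. The minimax risk tends to one if and only if $\lambda\le1$.

*Proof.* Here $\|A_3\|_F^2=\lambda/T$, so $\Omega\to I$ and $\Lambda\to\lambda$. For $\lambda\le1$, apply Theorem 1. For $\lambda>1$, project the estimator of Theorem 3 onto the Frobenius ball of radius $\|A\|_F$. This bounds its loss by four without increasing it. ∎

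### 3.3 Observed and Noisy Cores

Theorems 1 and 2 follow from a result for a wider class of Gaussian models.

**Definition 2 (Lag family).** Let $A_1,A_2$ be orthogonal. Matrices $Y_1,\dots,Y_N\in\mathbb R^{m\times m}$ form a lag family if their stacked vectorization $y$ is centered Gaussian with covariance
$$\Sigma_O=\sum_{|h|\le H}R_h\otimes O^h,\qquad R_0=I_N,\quad R_{-h}=R_h^\top,\quad\|R_h\|\le1. \tag{1}$$
Its index is $\Lambda=\|R_1\|_F^2$. The risk of an estimator $\hat O$ is $\mathbb E\|\hat O-O\|_F^2/d$.

**Theorem 4 (Threshold for Lag Families).** Let the $R_h$ be known. There are absolute constants $\epsilon>0$ and $C_0\ge1$ for which the following hold.

(a) Let $A_1,A_2$ be independent and Haar. Suppose that
$$\|R_h\|\le\epsilon^h,\quad\|R_h\|_F\le2\epsilon^{h-1}\quad(h\ge1),\qquad|\operatorname{tr}R_1^2|\le\epsilon, \tag{2}$$
where $N,H,R_h$ may depend on $m$. Then every estimator has risk at least $1-C_0(\Lambda-1)_+-o(1)$.

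(b) Let $A_1,A_2$ be independent and Haar, $H=1$, and $R_1=\begin{pmatrix}0&0\\D&0\end{pmatrix}$ for a fixed $D$ with $\|D\|_F<1$. Then every estimator has risk at least $1-o(1)$.

(c) Let $N,H$ be fixed. Suppose the $R_h$ converge to limits with $\Lambda>1$ and $|\langle R_1,R_h\rangle|<\Lambda$ for $h\notin\{0,1\}$. Then the risk of the estimator in Section 4.2 tends to $1-(1-1/\Lambda)^2$, uniformly over orthogonal $A_1,A_2$ with $|\operatorname{tr}A_i^g|\le\sqrt m$ for $1\le g\le2H+2$.

*Proof.* See Appendices A.1–A.3.

**Remark 1 (Special cases).** Let $S$ be the $T\times T$ matrix with ones on its first subdiagonal and zeros elsewhere. Directly observed cores, after whitening the layers, have $R_h=S^h\otimes D^h$. For $T\ge T_0$ their threshold is $(T-1)\|D\|_F^2=1$, and $K=1$ gives the matrix autoregression of [3]. The unknown static bias therefore costs exactly $1-T^{-2}$ of a snapshot.

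Parts (b) and (c) also settle bilinear regression from any fixed number $N_0$ of independent pairs $\big(X,\ \rho A_1XA_2^\top+\sqrt{1-\rho^2}\,W\big)$, with $X,W$ standard Gaussian. The threshold is $N_0\rho^2=1$.

Some restriction such as (2) is necessary. A persistent core observed in heavy noise can be learned far below $\Lambda=1$.

**Proposition 1.** For every $\delta>0$ there is a lag family, given by a stationary autoregression plus white noise, with $\max_{h\ge1}\|R_h\|_F^2\le\delta$, in which exhaustive search has risk at most $\delta+o(1)$.

*Proof.* See Appendix A.6.

## 4 Model Estimation

### 4.1 Removing the Static Bias

We use the conditional logistic likelihood [21]. Put $a_n=2(\log n)^{2/3}$. For each $t\ge2$ and each layer $k$, minimize
$$\sum_{i,j}\Big[X_{t,ijk}(1-X_{1,ijk})\log(1+e^{-\Theta_{ij}})+X_{1,ijk}(1-X_{t,ijk})\log(1+e^{\Theta_{ij}})\Big] \tag{3}$$
over matrices $\Theta=C_1WC_1^\top$ with $\max|\Theta_{ij}|\le2a_n$. This is a convex program. Inverting $C_2$ across layers then gives estimates of $\mathcal Z_t-\mathcal Z_1$.

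Let $P=I-\mathbf 1\mathbf 1^\top/T$, and choose a $(T-1)\times T$ matrix $J$ with $J^\top J=P$. Applying $J\otimes\sigma^{-1}\Omega^{-1/2}$ to the time and layer indices of the cores gives contrasts $Y$ that depend only on these differences. For orthogonal $A_1,A_2$, they form a lag family with
$$R_h=JS^hJ^\top\otimes D^h\qquad(h\ge0). \tag{4}$$
The two definitions of $\Lambda$ agree, because
$$\|PSP\|_F^2=(T-1)-2\,\frac{T-1}T+\Big(\frac{T-1}T\Big)^2=T-2+T^{-2}.$$

### 4.2 The Ladder Estimator

Let $\ell$ be the least odd integer with $\Lambda^\ell\ge m^3$. The *ladder* is the graph with sites $(\mathrm L,p)$ and $(\mathrm R,p)$, $1\le p\le\ell$. Its *rungs* join $(\mathrm L,p)$ to $(\mathrm R,p)$. Its two *rails* join consecutive sites on the same side.

Give each site $x$ a letter $a_x\in[N]$, and take indices $i_0,\dots,i_\ell,j_0,\dots,j_\ell\in[m]$. The site $x=(\mathrm L,p)$ addresses the entry of $Y_{a_x}$ with indices $i_{p-1}$ and $i_p$, where the index with even subscript is the row. Right sites use the $j$'s in the same way. Write $e_x$ for the address, including the letter, and $Y(e_x)$ for the entry. Define a $d\times d$ matrix by
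$$\Pi_{(i_0,i_\ell),(j_0,j_\ell)}=m^{-\ell}\sum\ \prod_{p=1}^\ell R_1(a_{\mathrm L,p},a_{\mathrm R,p})\sum_M(-1)^{|M|}\prod_{\{x,x'\}\in M}\mathbf 1\{e_x=e_{x'}\}\prod_{x\text{ unmatched}}Y(e_x). \tag{5}$$
The first sum is over all letters and inner indices. The second is over all matchings $M$ of the ladder, including the empty one.

The empty matching correlates two long products $Y_{a_1}Y_{a_2}^\top Y_{a_3}\cdots$. The other matchings subtract the contribution that neighboring factors would make under white noise. The estimator is
$$\hat O=(1-1/\Lambda)^2\,m\,\Lambda^{-\ell}\,\Pi. \tag{6}$$

The sum (5) can be evaluated rung by rung. It suffices to retain $i_0,j_0$ and, for each rail, the last two indices, the last letter, and whether the last site is matched forward. This takes time $\ell(mN)^{O(1)}$.

For network data, let $\hat Y$ be the estimated contrasts. We apply (6) to $(\hat Y+\eta W)/\sqrt{1+\eta^2}$, where $\eta=1/\log m$ and $W$ is independent standard Gaussian noise, with $R_1/(1+\eta^2)$ in place of $R_1$. We project the result onto the Frobenius ball of radius $m$ and return $\hat A=A_3\otimes\hat O$.

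### 4.3 The Spectral Estimator for Long Series

For a $K\times K$ matrix $B$ with $\|B\|_F=1$, let
$$\mathcal M_B=\frac1{\sigma^2m\sqrt T}\sum_{s,t,k,k'}(PSP)_{st}\,B_{kk'}\,Z_{s,k}\otimes Z_{t,k'}.$$
This depends only on core differences, for which we substitute their estimates.

Choose $\hat B$ to maximize $\|\mathcal M_B\|$ over a $1/m$-net of the unit sphere. Define $\hat\lambda\ge1$ by $\hat\lambda^{1/2}+\hat\lambda^{-1/2}=\max\{2,\|\mathcal M_{\hat B}\|\}$. Reshape the leading left and right singular vectors of $\mathcal M_{\hat B}$ into matrices $\hat A_1,\hat A_2$ of squared Frobenius norm $m$. Return
$$\hat A=(1-1/\hat\lambda)(\hat\lambda/T)^{1/2}\,\hat B\otimes\hat A_1\otimes\hat A_2 .$$

## 5 Conclusion

This paper determines when the transitions of a tensor state space network become estimable. The threshold is an explicit function of the series length and the cross-layer dynamics, and a polynomial-time estimator attains it.

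Several questions remain open. We have not optimized $T_0$, and we do not prove the matching network lower bound for $3\le T<T_0$. The exact result at fixed $T$ requires orthogonal intra-layer transitions. The loadings are known, and the network is large enough for edge noise to be negligible in the cores. We do not claim that the risk above the threshold is optimal. Finally, we do not know whether the regime of Proposition 1 admits an efficient estimator.

## Appendix A: Proof of Theorems

### A.1 Large Deviations on the Orthogonal Group

Let $U,U'$ be independent Haar orthogonal $m\times m$ matrices. Then $G=U^\top U'$ is Haar and independent of $U$. Write $\tau=m^{-1}\operatorname{tr}$ and $u_k=\tau(G^k)$. The first lemma is a standard Coulomb gas estimate.

**Lemma 1.** For every fixed $k_0$,
$$\mathbb E\exp\Big(\frac d2\sum_{k\le k_0}\frac{u_k^2}k\Big)\le e^{o(d)}.$$

*Proof.* By Weyl's formula [22], on either component of the orthogonal group the eigenangles have density at most $C^m\prod|z-z'|$. The product is over unordered pairs of eigenvalues, omitting the $O(m)$ pairs that are conjugate or contain a deterministic eigenvalue $\pm1$.

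For $0<r<1$ we have $|z-z'|\le r^{-1/2}|z-rz'|$ and $1-r\le|z-rz'|\le2$. The density is therefore at most
$$C_r^m\,r^{-d/4}\exp\Big(\frac12\sum_{z,z'}\log|z-rz'|\Big)=C_r^m\,r^{-d/4}\exp\Big(-\frac d2\sum_{k\ge1}\frac{r^ku_k^2}k\Big).$$
Integrate using $|u_k|\le1$, then let $m\to\infty$ and $r\uparrow1$. ∎

Let $\mathcal W$ consist of the words $w=U^{h_1}U'^{h_2}\cdots U^{h_{2k-1}}U'^{h_{2k}}$ with $k\ge1$ and nonzero exponents, except $UU'^{-1}$ and $U^{-1}U'$. Put
$$|w|=\sum_i|h_i|,\qquad c_w=4\epsilon^{\max(|w|-2,\,1)}.$$
There are at most $4^j$ words of length $j$. Hence, for each fixed $C$,
$$\sum_{w\in\mathcal W}c_wC^{|w|}=O(\epsilon)\qquad\text{as }\epsilon\to0. \tag{7}$$

**Lemma 2.** For every $b>0$ and all sufficiently small $\epsilon$,
$$\mathbb E\exp\Big(d\Big[\frac{u_1^2}2-bu_1^4+\sum_{w\in\mathcal W}c_w\tau(w)^2\Big]\Big)\le e^{o(d)}.$$

*Proof.* Since $|\tau(w)|\le1$ and $\sum c_w<\infty$, it suffices to restrict to $|w|\le k_0$ for arbitrary fixed $k_0$, with $\epsilon$ independent of $k_0$.

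Substitute $U'=UG$. Let $\bar\tau(w)$ be the trace of $w$ when $U$ is replaced by a Haar unitary element free from $G$. We claim that, for an absolute constant $C$,
$$\bar\tau(w)^2\le C^{|w|}\Big(u_1^4+\sum_{k=2}^{|w|}\frac{u_k^2}k\Big). \tag{8}$$

Cyclically reduce $w$ in the generators $U,G$. The result is neither trivial nor $G^{\pm1}$, because $w$ is cyclically reduced in $U,U'$ and the two exceptional words were excluded. If the result is a power of $U$, its trace is zero. If it is $G^k$, then $2\le|k|\le|w|$, and (8) holds.

Otherwise it is $U^{a_1}G^{k_1}\cdots U^{a_r}G^{k_r}$, with nonzero exponents and $r,|k_i|\le|w|$. The mixed moment formula [23, Theorem 14.4] gives
$$\bar\tau(w)=\sum_{\pi}\kappa_\pi[U^{a_1},\dots,U^{a_r}]\prod_{V\in\pi^c}\tau\big(G^{\sum_{i\in V}k_i}\big).$$
The sum is over at most $4^r$ noncrossing partitions of $[r]$. The free cumulants satisfy $|\kappa_\pi|\le16^r$, and the Kreweras complement $\pi^c$ has $r+1-|\pi|$ blocks.

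A singleton in $\pi$ makes $\kappa_\pi$ vanish. Without singletons, $|\pi|\le r/2$, so $\pi^c$ has at least $r/2+1$ blocks and hence at least two singletons. Thus $|\bar\tau(w)|\le64^r\max_iu_{|k_i|}^2$, which proves (8).

Next condition on $G$ and $\det U$, and set
$$\xi^2=\sum_{|w|\le k_0}c_w\big(\tau(w)-\bar\tau(w)\big)^2.$$
A Haar orthogonal matrix is asymptotically free from any bounded deterministic sequence with a limiting distribution [24]. By passing to subsequences, the conditional mean of $\xi$ is therefore $o(1)$ uniformly in $G$.

As a function of $U$ in Frobenius norm, $\xi$ has squared Lipschitz constant at most $m^{-1}\sum c_w|w|^2\le C\epsilon/m$. On either component of the orthogonal group, a 1-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-cmx^2}$ [22]. Hence
$$\mathbb P\big(\xi>o(1)+x\mid G\big)\le e^{-c'dx^2/\epsilon}.$$
For small $\epsilon$, this gives $\mathbb E[e^{2d\xi^2}\mid G]\le e^{o(d)}$ uniformly in $G$.

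Finally, (7) and (8) give
$$\sum_{|w|\le k_0}c_w\tau(w)^2\le2\xi^2+C\epsilon\Big(u_1^4+\sum_{k=2}^{k_0}\frac{u_k^2}k\Big).$$
Choose $C\epsilon\le\min(b,1/2)$, integrate over $U$, and apply Lemma 1. ∎

### A.2 Lower Bound Analysis (Proof of Theorem 4(a) and (b))

**Reduction to two posterior draws.** By passing to subsequences, assume that $\Lambda$ converges. Let $Q$ be the standard Gaussian law of $y$. Let $L_O$ be the density of $N(0,\Sigma_O)$ relative to $Q$, and let $L$ be its average over the prior.

For a second transition $O'=A_1'\otimes A_2'$, write
$$u_k=\tau\big((A_1^\top A_1')^k\big),\qquad v_k=\tau\big((A_2^\top A_2')^k\big),\qquad s=\tfrac12(u_1^2+v_1^2).$$
If $(A_1',A_2')$ is drawn from the posterior, the Bayes risk equals $1-\mathbb E[u_1v_1]\ge1-\mathbb Es$.

Let $\mathcal E_O$ be an event for $y$ whose probability under $N(0,\Sigma_O)$ tends to one uniformly. The truth, the posterior draw and the data have joint density $L_OL_{O'}/L$ relative to two independent prior draws and $Q$. Also $\mathbb P(L<e^{-\gamma d})\le e^{-\gamma d}$. For every $\gamma>0$, it follows that
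$$\mathbb P(s>s_0)\le o(1)+e^{\gamma d}\,\mathbb E_{O,O'}\big[\mathbf 1\{s>s_0\}\,\mathbb E_Q(L_OL_{O'}\mathbf 1_{\mathcal E_O})\big], \tag{9}$$
where $O,O'$ are independent on the right. It suffices to show that the last expectation is exponentially small in $d$.

Write $\Sigma=\Sigma_O=I+F$ and $\Sigma'=\Sigma_{O'}=I+F'$. In both (a) and (b), $\|F\|,\|F'\|<1$. Thus
$$V^{-1}:=\Sigma^{-1}+\Sigma'^{-1}-I=\Sigma^{-1}(I-FF')\Sigma'^{-1}$$
is positive definite. Multiplying the Gaussian densities gives
$$L_OL_{O'}\,dQ=e^{d\Psi}\,dN(0,V),\qquad\Psi=\frac1{2d}\sum_{k\ge1}\frac{\operatorname{tr}[(FF')^k]}k. \tag{10}$$

**Part (b).** Take $\mathcal E_O$ to be the whole space. The matrix $FF'$ is block diagonal, and
$$\Psi=\sum_{k\ge1}\frac{\operatorname{tr}[(D^\top D)^k]}k\,u_kv_k\le\sum_{k\le k_0}\frac{u_k^2+v_k^2}{2k}-(1-\Lambda)s+\sum_{k>k_0}\Lambda^k.$$
For any $s_0>0$, choose $k_0$ large and then $\gamma$ small. Lemma 1 shows that (9) tends to zero. Hence $\mathbb Es\to0$.

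**Part (a): conditioning.** For small $\epsilon$, condition (2) gives $\|F\|\le1/4$, $\|F\|_F\le5m$ and $\|V\|\le2$. Define
$$q(y)=\tfrac12y^\top\Sigma^{-1}F\Sigma^{-1}y,\qquad\mathcal E_O=\{|q-\mathbb E_\Sigma q|\le m^{3/2}\}.$$
The variance of $q$ is $O(d)$, so this event has probability tending to one.

Since $V-\Sigma=\Sigma F'(I-FF')^{-1}\Sigma$, we have
$$\mathbb E_Vq-\mathbb E_\Sigma q=d\Delta,\qquad\Delta=\frac1{2d}\sum_{k\ge1}\operatorname{tr}[(FF')^k]. \tag{11}$$

Expand (10) and (11) using (1). Each word $w$ contributes
$$\operatorname{tr}(R_{h_1}\cdots R_{h_{2k}})\,\tau_1(w)\,\tau_2(w)$$
times $1/(2k)$ or $1/2$, respectively, where $\tau_i$ is the normalized trace at $(A_i,A_i')$. The two exceptional words together contribute $x:=\Lambda u_1v_1$.

For every other word, the coefficient is at most $c_w$ in absolute value. For $|w|\ge3$, use Frobenius norms on two factors and operator norms on the rest. For $|w|=2$, use the last condition in (2). Therefore
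$$|\Psi-x|,\ |\Delta-x|\le\mathcal R:=\frac12\sum_{w\in\mathcal W}c_w\big(\tau_1(w)^2+\tau_2(w)^2\big).$$
We have $\Lambda\le4$ by (2), and $\mathcal R\le1$ for small $\epsilon$. In particular $|\Delta|\le5$.

The Hanson–Wright inequality [25] states that, for standard Gaussian $g$,
$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>t)\le2\exp\big[-c\min(t^2/\|M\|_F^2,\ t/\|M\|)\big].$$
By (11), it gives $\mathbb P_V(\mathcal E_O)\le\exp(-2c_1d\Delta^2+o(d))$ for an absolute $c_1\in(0,1/8]$. Since $\Delta^2\ge x^2/2-\mathcal R^2$,
$$d^{-1}\log\mathbb E_Q(L_OL_{O'}\mathbf 1_{\mathcal E_O})\le x-c_1x^2+2\mathcal R+o(1). \tag{12}$$

**Part (a): integration.** The function $x-c_1x^2$ increases on $(-\infty,4]$ and has slope at most one on $[0,4]$. Also $x\le\max(\Lambda,1)s\le4$. So the right side of (12) is at most
$$\Big[s-\frac{c_1}2s^2+2\mathcal R\Big]+\Big[(\Lambda-1)_+s-\frac{c_1}2s^2\Big]+o(1).$$

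Because $s^2\ge(u_1^4+v_1^4)/4$, the first bracket is at most the sum of two independent copies of the bracket in Lemma 2, with $b=c_1/8$. This fixes $\epsilon$ as an absolute constant. The exponential of $d$ times the first bracket then has mean at most $e^{o(d)}$.

For any $\delta>0$, the second bracket is below $-c_1\delta^2/2$ when $s>s_0:=2(\Lambda-1)_+/c_1+\delta$. Thus (9) tends to zero for small $\gamma$. This proves (a) with $C_0=2/c_1$. ∎

### A.3 Risk of the Ladder Estimator (Proof of Theorem 4(c))

We show that
$$\mathbb E\|\Pi\|_F^2=\big((1-1/\Lambda)^{-2}+o(1)\big)\Lambda^{2\ell},\qquad\mathbb E\langle\Pi,O/m\rangle=(1+o(1))\Lambda^\ell. \tag{13}$$
Substitution into (6) then gives the stated risk. Throughout, $\ell\asymp\log m$, and constants may depend on $H$.

**Expansion.** The quantity $\|\Pi\|_F^2$ involves two ladders sharing $i_0,i_\ell,j_0,j_\ell$. Their left rails form a polygon with $2\ell$ sides, and so do their right rails. The sides are the sites and the corners are the indices. Call the four shared corners *junctions*.

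Apply Wick's formula and expand each covariance by (1). This gives a sum over *diagrams*, which are pairings of the $4\ell$ sites with a lag $h$ attached to each oriented pair. The lag-zero covariance is $\mathbf 1\{e_x=e_{x'}\}$. By inclusion–exclusion, the sums over $M$ in (5) remove exactly the diagrams that have a lag-zero pair along an edge of either ladder. Each remaining diagram contributes an index weight times a letter weight.

**Index weight.** Glue paired sides, row end to row end. The corners fall into $f$ classes, which we call *loops*. The length of a loop is its number of corners. Summing over its indices gives $\operatorname{tr}A_1^g$ or $\operatorname{tr}A_2^g$, where $g$ is the signed sum of the lags around it.

Let $\nu=2\ell-f$, and let $q$ count the loops of length at most two with $g\ne0$. By the trace hypothesis, the index weight is at most $m^{-\nu-q/2}$ in absolute value.

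The glued surface has Euler characteristic $2-\nu$. If it is connected, then $\nu\ge0$, with equality only for the sphere. Otherwise $\nu\ge-2$.

**Letter weight.** Rungs and pairs form alternating cycles. A cycle with $r\ge2$ rungs contributes $\operatorname{tr}(R_{\pm1}R_{h_1}\cdots R_{\pm1}R_{h_r})$. Its absolute value is at most $\Lambda^{r/2}$, since $\|R_h\|\le1$. A cycle with one rung contributes $\langle R_1,R_h\rangle$ with $h\ne0$.

Call a rung *aligned* if its left site is paired to its right site with lag one. By hypothesis there is a constant $\gamma<1$ such that a diagram with $j$ unaligned rungs has letter weight at most $\Lambda^{2\ell}\gamma^j$ in absolute value. A disconnected diagram has no one-rung cycle, so its letter weight is at most $\Lambda^\ell$.

**Counting diagrams.** Call a corner *plain* if its loop has length two, has $g=0$, and contains no junction. A loop of length one away from the junctions comes from a pair along a rail, so its lag is nonzero. There are thus at most $q+4$ loops of length one. Since
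$$\sum_{\text{loops}}(\text{length}-2)=2\nu,$$
loops of length at least three contain at most $3(2\nu+q+4)$ corners. In total, at most $6\nu+5q+20$ corners are not plain.

These corners cut the polygons into segments. Across a plain corner, the partner and lag of one site determine those of the next. A diagram is therefore determined by its non-plain corners, together with the partner and lag of the first site of each segment. So at most $\ell^{C(\nu+q+3)}$ diagrams have given values of $\nu,q$.

Summing the resulting geometric series shows that three classes are negligible:

- Disconnected diagrams contribute at most $\ell^Cm^2\Lambda^\ell=o(\Lambda^{2\ell})$.
- Connected diagrams with $(\nu,q)\ne(0,0)$ contribute at most $\ell^Cm^{-1/2}\Lambda^{2\ell}$.
- Connected diagrams with $\nu=q=0$ in which some ladder has no aligned rung contribute at most $\ell^C\gamma^\ell\Lambda^{2\ell}$.

**The remaining diagrams.** Their surface is a sphere. The pairs can therefore be drawn as disjoint arcs in an annulus bounded by the two polygons. The aligned rungs cut the annulus into discs. Since gluing respects row and column ends, each disc is bordered by the left and right sites at the same positions. Since both ladders have an aligned rung, each disc meets at most one junction on each polygon.

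No arc in a disc joins two sites of the same rail. An innermost such arc would create a loop of length one with nonzero lag, contrary to $q=0$.

No arc inside a disc joins the two rails of the same ladder. Otherwise, the sites between that arc and a bordering aligned rung of this ladder would be paired across in order. The rung next to the aligned one would then be a pair. The loop between the two has length two, so $q=0$ forces that rung to be aligned, a contradiction.

Discs without junctions are consequently empty. Each of the two other discs is bordered by four rail segments in the cyclic order $\mathrm L_1,\mathrm L_2,\mathrm R_2,\mathrm R_1$, where subscripts indicate the ladder. Their lengths are $\alpha,\beta,\beta,\alpha$. Let $x,y,z,z'$ count the arcs of types $\mathrm L_1\mathrm L_2$, $\mathrm R_1\mathrm R_2$, $\mathrm L_1\mathrm R_2$, $\mathrm L_2\mathrm R_1$. Then
$$\alpha=x+z=y+z',\qquad\beta=x+z'=y+z,$$
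so $z=z'$. Arcs of these last two types would cross. Hence $z=z'=0$ and $x=y=\alpha=\beta$.

The arcs are thus nested around the junctions, and $q=0$ forces their lags to be zero. Each of the $\alpha$ steps replaces two aligned rungs, of weight $\Lambda^2$, by one cycle of weight $\operatorname{tr}(R_1R_1^\top)=\Lambda$.

Conversely, any depths $\alpha,\alpha'$ at the two ends with $\alpha+\alpha'<\ell$ give one such diagram. All its loops have $g=0$, so its index weight is one. The total is
$$\sum_{\alpha+\alpha'<\ell}\Lambda^{2\ell-\alpha-\alpha'}=\big((1-1/\Lambda)^{-2}+o(1)\big)\Lambda^{2\ell}.$$

**The first moment.** In $\langle\Pi,O/m\rangle$, the two rails form one polygon with $2\ell$ sides. Its two junctions carry $A_1$ and $A_2$, each of which shifts the lag of its loop by one. Now $\nu=\ell+1-f\ge0$. The same index bound and count apply, and every letter weight is at most $\Lambda^\ell$.

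Only $\nu=q=0$ therefore matters. Such a pairing is noncrossing and has no arc within a rail, so it consists of the rungs. The condition $q=0$ forces every lag to equal one. This diagram contributes $\Lambda^\ell$, which completes (13). ∎

### A.4 Transfer to Binary Networks (Proof of Theorems 1 and 2)

**Proof of Theorem 1.** We may assume $\Lambda\le2$, since the claim is otherwise trivial. Choose $T_0$ so that this forces $\|D\|_F\le\epsilon\le1/2$. By projection, it suffices to consider estimators $A_3\otimes\hat O$ with $\|\hat O\|_F\le m$. Their loss is at most four.

Fix $v>0$. Let $\mathcal V$ be an independent core with independent $N(0,v\sigma^2\Omega)$ layer fibers, and take $\mathcal B=\mathcal V\times_1C_1\times_2C_1\times_3C_2$. Its entries are Gaussian with bounded variance. It therefore satisfies Assumption 2 with probability tending to one, and conditioning on that event changes risks by $o(1)$.

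The network is a randomized function of $(\mathcal Z_t+\mathcal V)_{t\le T}$, so we may reveal these cores. Put $Q_v=(I+v\mathbf 1\mathbf 1^\top)^{-1/2}$. After the invertible transformation $Q_v\otimes\sigma^{-1}\Omega^{-1/2}$, they form a lag family with
$$R_h=Q_vS^hQ_v\otimes D^h\qquad(h\ge1).$$

We check (2). First, $\|R_h\|\le\epsilon^h$ and $\|R_h\|_F\le\sqrt{T-1}\,\|D\|_F\,\epsilon^{h-1}\le2\epsilon^{h-1}$. Next, $Q_v^2=I-\theta ee^\top$ with $e=\mathbf 1/\sqrt T$ and $\theta\in[0,1]$. Hence
$$|\operatorname{tr}R_1^2|=\big|\theta^2(e^\top Se)^2-2\theta\,e^\top S^2e\big|\,|\operatorname{tr}D^2|\le2\epsilon^2\le\epsilon.$$

Finally, $\|Q_v-P\|_F\le v^{-1/2}$. So $\|R_1\|_F^2\to\Lambda$ as $v\to\infty$, uniformly in $T$. Apply Theorem 4(a) and let $v\to\infty$. ∎

**Lemma 3.** Under the hypotheses of Theorem 2 or 3, the estimates of all the differences $\mathcal Z_t-\mathcal Z_1$ have total Frobenius error at most $n^{-1/10}$, with probability tending to one.

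*Proof.* The dynamic parts of the log-odds are Gaussian with bounded variance. So all log-odds lie in $[-a_n,a_n]$ with probability tending to one. Condition on cores for which this holds.

The expectation of a summand in (3) is minimized at $\Theta^*_{ij}=\Gamma_{t,ijk}-\Gamma_{1,ijk}$, and $\Theta^*$ is feasible. Its second derivative on $[-2a_n,2a_n]$ is at least $e^{-Ca_n}=n^{-o(1)}$.

Each summand is 1-Lipschitz. The feasible set lies in a ball of radius $2a_nn$ within a subspace of dimension $m^2$. By symmetrization and contraction [25], the expected uniform deviation of (3) from its mean, after subtracting the value at zero, is at most $Ca_nnm$. Thus $\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le mn^{1+o(1)}$.

Divide by $\sigma_{\min}^4(C_1)$ and sum over $t,k$. The expected squared error is at most $Tm^3n^{-1+o(1)}\le n^{-1/4+o(1)}$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** We check the hypothesis of Theorem 4(c) for (4). For $|h|\ge2$,
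$$\|R_h\|_F^2\le(T-2)\|D\|_F^2<\Lambda,$$
so Cauchy–Schwarz applies. For $h=-1$, we need $R_1\ne\pm R_1^\top$. The time contrasts $x=e_1-e_2$ and $x'=e_2-e_3$ satisfy $x'^\top Sx=2$ and $x^\top Sx'=0$, which proves this.

By Lemma 3, the total variation distance between $\hat Y+\eta W$ and $Y+\eta W$ is at most
$$\mathbb E\min\{1,\|\hat Y-Y\|_F/\eta\}=o(1).$$
After rescaling, $Y+\eta W$ is a lag family with coefficients $R_h/(1+\eta^2)\to R_h$ for $h\ne0$. The final projection bounds the loss without increasing it, so Theorem 4(c) gives the claim.

For Haar matrices, $\mathbb E(\operatorname{tr}A_i^g)^2=O(1)$ for fixed $g$ [22]. The trace condition therefore holds with probability tending to one. ∎

### A.5 General Transitions (Proof of Theorem 3)

Let $\beta(\theta)=2$ for $0\le\theta\le1$ and $\beta(\theta)=\theta+1/\theta$ for $\theta>1$. We use the following result of [16]. Suppose $\mathcal G$ is a centered symmetric Gaussian matrix of dimension $p\to\infty$ with $\mathbb E\mathcal G^2=I$, and the covariance matrix of its entries has norm $o(\log^{-3}p)$. If $\mathcal S$ is deterministic and symmetric, with bounded rank and largest eigenvalue $\theta\ge0$, then
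$$\lambda_{\max}(\mathcal S+\mathcal G)\to\beta(\theta)\quad\text{in probability}. \tag{14}$$

Take $\sigma=1$, and let $\kappa\ge1$ bound $\|A_1\|,\|A_2\|$. Put $\rho=\|A_3\|_F$, $B_*=A_3/\rho$ and $a_i=\operatorname{vec}(A_i)/\sqrt m$. By passing to subsequences, assume that $B_*$ converges.

The cores have total Frobenius norm $O_P(m\sqrt T)$. By Lemma 3, using estimated differences changes $\mathcal M_B$ by $o_P(1)$ uniformly in $B$. We may thus use the true cores.

**Separating signal and noise.** For a finitely supported matrix $C$ indexed by time–layer pairs, define
$$\mathcal N(C)=m^{-1}\sum_{a,b}C_{ab}\,E_a\otimes E_b.$$
Its mean is $(\operatorname{tr}C)\,\iota\iota^\top$, where $\iota=\operatorname{vec}(I)/\sqrt m$. Moreover,
$$\mathbb E\|\mathcal N(C)-\mathbb E\mathcal N(C)\|\le c\sqrt{\log m}\,\|C\|_F. \tag{15}$$

To see this, use the Gaussian inequality $\mathbb E\|f(g)-\mathbb Ef\|\le\frac\pi2\mathbb E\|Df(g)g'\|$, with $g'$ an independent copy [26]. It replaces the second factors by independent copies at the cost of a factor $\pi$. A singular value decomposition of $C$ reduces the sum to $m^{-1}\sum_js_jE_j\otimes E_j'$. Given the $E_j'$, the matrix Khintchine inequality [25] bounds its expected norm by $c\,(\log m\sum_js_j^2\|E_j'\|^2/m)^{1/2}$. This proves (15).

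The moving average representation of the cores gives
$$\mathcal M_B=\sum_{h,g\ge0}(A_1^h\otimes A_1^g)\,\mathcal N(C^{h,g})\,(A_2^h\otimes A_2^g)^\top.$$
Here $C^{h,g}$ is $T^{-1/2}PSP\otimes(A_3^h)^\top BA_3^g$, with row and column times shifted back by $h$ and $g$. The outer factors have norms whose product is at most $\kappa^{2(h+g)}$. The entries of $PSP-S$ are $O(1/T)$, so
$$\|C^{h,g}\|_F\le\rho^{h+g},\qquad\operatorname{tr}C^{h,g}=\frac{T\,\mathbf 1\{h=g+1\}+O(1)}{\sqrt T}\operatorname{tr}\big[(A_3^h)^\top BA_3^g\big].$$
Since $\rho=O(T^{-1/2})$, summing these bounds and (15) yields
$$\mathcal M_B=\sqrt\lambda\,\langle B,B_*\rangle\,a_1a_2^\top+\mathcal N_B+o_P(1) \tag{16}$$
in operator norm, where $\mathcal N_B=\mathcal N(T^{-1/2}S\otimes B)$.

**The noise is conditionally Gaussian.** Condition on the innovations at even times, and write $\mathbb E'$ for the conditional expectation. Each term of $\mathcal N_B$ contains exactly one odd-time innovation. With $W_a=E_a/\sqrt m$,
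$$\mathcal N_B=\sum_{a\text{ at odd times}}(W_a\otimes U_a+V_a\otimes W_a),$$
where $U_a,V_a$ are linear combinations of innovations at the adjacent even times. Therefore
$$\mathbb E'\mathcal N_B\mathcal N_B^\top=I\otimes\sum_aU_aU_a^\top+\sum_aV_aV_a^\top\otimes I+O_P(1/m).$$
The error bound follows from $\|\mathbb E(W_a\otimes W_a^\top)\|=1/m$ and $\sum_a\|U_a\|\|V_a\|=O_P(1)$.

After a singular value decomposition of $B$, each of the two sums is a combination of at most $K$ Wishart matrices with aspect ratio $O(1/T)$. Their means are scalar matrices, with scalars adding to $(T-1)/T$. The same calculation applies to $\mathcal N_B^\top\mathcal N_B$. So, for some deterministic $\zeta\to0$, both conditional second moments are within $\zeta$ of $I$ with probability tending to one.

The vectorized even-time innovations form a Gaussian matrix of squared norm $O_P(d+T)$. Hence the conditional covariance of the entries of $\mathcal N_B$ has norm $O_P(1/T+1/d)=o_P(\log^{-3}m)$.

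To make the second moments exactly scalar, put
$$Q_L=(1+2\zeta)I-\mathbb E'\mathcal N_B\mathcal N_B^\top,\qquad Q_R=(1+2\zeta)I-\mathbb E'\mathcal N_B^\top\mathcal N_B.$$
These matrices lie between $\zeta I$ and $3\zeta I$ and have equal traces. Add $(\operatorname{tr}Q_L)^{-1/2}Q_L^{1/2}\,\Xi\,Q_R^{1/2}$ to $\mathcal N_B$, where $\Xi$ is an independent standard Gaussian matrix. The addition has norm $O_P(\sqrt\zeta)$ and entry covariance of norm $O(\zeta/d)$. Both second moments now equal $(1+2\zeta)I$.

Apply (14) to the rescaled symmetric dilation. For every fixed real $\theta$,
$$\|\theta a_1a_2^\top+\mathcal N_B\|\to\beta(|\theta|)\quad\text{in probability}. \tag{17}$$

**The estimator.** By (16) and (17), $\|\mathcal M_B\|\to\beta(\sqrt\lambda\,|\langle B,B_*\rangle|)$. The convergence is uniform on the unit sphere, because $B\mapsto\|\mathcal M_B\|$ is a seminorm on a space of fixed dimension. Since $\lambda>1$, we obtain $\hat\lambda\to\lambda$ and $\min_\pm\|\hat B\mp B_*\|_F\to0$. The sign cancels in $\hat A$, so take it to be positive.

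The convex functions
$$\theta\mapsto\big\|\mathcal M_{\hat B}+(\theta-\sqrt\lambda)\,a_1a_2^\top\big\|$$
converge pointwise in probability to $\beta(|\theta|)$. The number $\langle\hat A_1,A_1\rangle\langle\hat A_2,A_2\rangle/d$ is a subgradient at $\sqrt\lambda$. It therefore converges to $\beta'(\sqrt\lambda)=1-1/\lambda$. Expanding the loss gives the limit $1-(1-1/\lambda)^2$. ∎

### A.6 Proof of Proposition 1

Fix a small $r>0$, let $T=\lceil r^{-3/2}\rceil$, and set $R_h=r(1-r)^hS^h$ for $h\ge1$. This describes a one-layer autoregression with coefficient $1-r$ and variance $r$, observed in white noise of variance $1-r$. The numbers
$$\lambda_h=\|R_h\|_F^2=(T-h)_+\,r^2(1-r)^{2h}$$
are nonincreasing and $O(\sqrt r)$. Their sum $\lambda_+$ has order $r^{-1/2}$.

Write $F_{O'}=\Sigma_{O'}-I$ and $\delta_h(O')=\|O^h-O'^h\|_F^2/d$. Then $\|F_{O'}\|\le2$, $\|F_{O'}\|_F^2=2d\lambda_+$, and
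$$\mathbb E\,y^\top F_{O'}y=d\sum_{h\ge1}\lambda_h\big(2-\delta_h(O')\big).$$

Let $\hat O$ maximize $y^\top F_{O'}y$ over an operator-norm $T^{-2}$-net of pairs of orthogonal matrices. The net has logarithmic size $O(d\log T)$ and contains a point with $\delta_h\le4/T^2$ for all $h\le T$. The Hanson–Wright inequality and a union bound give, with probability tending to one,
$$\sum_h\lambda_h\delta_h(\hat O)\le C\big(\sqrt{\lambda_+\log T}+\log T+\lambda_+/T^2\big).$$

Orthogonality and the triangle inequality give $\delta_1\le2\delta_h+2\delta_{h+1}$. Multiply by $\lambda_{h+1}$ and sum over $h$ to obtain
$$(\lambda_+-\lambda_1)\,\delta_1(\hat O)\le4\sum_h\lambda_h\delta_h(\hat O).$$
The resulting bound on $\delta_1(\hat O)$ tends to zero with $r$. Since $\delta_1\le4$ always, the proposition follows. ∎
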